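# Low-Rank Approximations with Sparse Factors: A Sharp Limit on Self-Correction under Perturbed Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SLRA of Zhang, Zha and Simon approximates a matrix $A$ by $XDY^T$, where $D$ is diagonal and the $k$ columns of $X$ and $Y$ are vectors whose smallest entries have been discarded. Its authors observed that later steps repair the errors of earlier ones. We determine the best possible speed of this repair when left and right vectors are sparsified separately and the tolerance is drawn at each step from a fixed interval, however short. Suppose that $k$ is large and that every row and column of $A$ has norm at most $k^{-16\log_2k}\|A\|_2$. Then, with high probability, the error is at least $k^{-(1/2+o(1))\log_2k}\|A\|_2$. This holds for every such matrix, even one of rank one, for every adaptive choice of the vectors, and for every diagonal $D$ with $\|D\|_2\le k\|A\|_2$. The constant $1/2$ is optimal for this class of methods: one of them attains it on rank-one matrices bordered by zeros. For a constant tolerance, we construct orthogonal projectors on which SLRA, with a suitable choice among exact leading singular vectors, has an error that decays only as a power of $k/\operatorname{rank}(A)$.

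## 1. Introduction

We study how accurately a matrix $A\in\mathbb R^{m\times n}$ can be approximated by a sum of $k$ sparsified rank-one matrices. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and $\log$ has base 2. The benchmark is the truncated singular value decomposition (SVD), $\mathrm{best}_k(A)$, whose optimality is the Eckart–Young–Mirsky theorem [5].

**Theorem 1.1.** *If $\operatorname{rank}(B)\le k$, then*
$$\|A-B\|\ge\sigma_{k+1}(A),\qquad \|A-B\|_F^2\ge\sum_{j>k}\sigma_j^2(A),$$
*and $B=\mathrm{best}_k(A)$ gives equality in both.*

Zhang, Zha and Simon [16] obtain sparse factors by deflation. At each step their algorithm SLRA removes the smallest entries, of total norm at most $\epsilon$, from the leading singular vectors of the residual. They bound its error after $k$ steps in terms of the error of $\mathrm{best}_k(A)$. They also report a *self-correcting mechanism* [16, §4], by which later steps recover what earlier steps discarded, and they leave its analysis open.

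On a matrix of rank one, the first step leaves a relative error $O(\epsilon)$. One might therefore hope for an error like $\epsilon^k$ after $k$ steps, perhaps with better chosen vectors or a refitted diagonal. We show that such a rate is impossible on large delocalized matrices once the tolerance is slightly perturbed.

Let left and right vectors be sparsified separately, and let each squared tolerance be uniformly distributed on an interval of length $w\ge k^{-10}$. Suppose that no row or column of $A$ has norm above $k^{-16\log k}\|A\|$. Theorem 3.4 states that, for large $k$ and with high probability,
$$\|A-XDY^T\|\ \ge\ \Big(\frac wk\Big)^{\frac12\log k}\,k^{-O(\log\log k)}\,\|A\| \tag{1.1}$$
for all diagonal $D$ with $\|D\|\le k\|A\|$. Nothing is assumed about the decay of the singular values or about how the vectors are computed. Theorem 4.1 shows that one method of this kind attains (1.1), up to a factor $k^{O(\log\log k)}$, on rank-one matrices bordered by zeros. Both theorems are asymptotic and concern very large dimensions.

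Section 2 reviews earlier work and defines the class of methods. Section 3 proves the lower bound. Section 4 proves its sharpness and examines its hypotheses. Section 5 gives nonasymptotic examples for SLRA with a constant tolerance, and Section 6 lists open questions.

## 2. Sparse low-rank approximation

Convergence results for deflation with constrained factors are mostly upper bounds. Kolda and O'Leary [9] prove linear convergence of the semidiscrete decomposition, and Khanna, Tschannen and Jaggi [7] do so for more general matrix pursuits. Their rates depend on the dimensions or on the geometry of the admissible factors. Liao et al. [10] bound the propagation of errors in inexact deflation. Jambulapati et al. [6] give gap-free bounds for projection deflation, together with hard instances. Su, Liao and Kyrillidis [14] prove self-correction for a parallel method that revises its earlier vectors, which SLRA does not do. Stewart [13] uses sparse outer factors with a dense middle factor.

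The lower bounds we know of, including those for matching pursuit [8], concern specially constructed inputs. We know of none that holds for every delocalized input and every choice of vectors.

Let $u$ be a unit vector and $0\le t<1$. Sort the entries of $u$ by nonincreasing modulus. Let $u[t]$ keep the shortest initial section of squared norm at least $1-t$, with the other entries set to zero, and put $\hat u[t]=u[t]/\|u[t]\|$. With $\operatorname{nnz}$ denoting the number of nonzeros,
$$1-t\le\|u[t]\|^2<1-t+\frac1{\operatorname{nnz}(u[t])}, \tag{2.1}$$
and each discarded entry has square at most $1/\operatorname{nnz}(u[t])$.

> **A sparsifying method.** The input is $A$ and an integer $k$.
>
> 1. For $j=1,\dots,k$:
>    - 1.1 [Choose] Select unit vectors $u_j,v_j$, and the order of any tied entries, as functions of $A$ and $t_1,\dots,t_{j-1}$.
>    - 1.2 [Sparsify] Receive $t_j$, and set $x_j=\hat u_j[t_j]$ and $y_j=\hat v_j[t_j]$.
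> 2. [Fit] Put $X=[x_1,\dots,x_k]$ and $Y=[y_1,\dots,y_k]$. Choose $D=\operatorname{diag}(d_1,\dots,d_k)$ and return $XDY^T$.

The functions in Step 1.1 are arbitrary measurable functions. Methods with independent internal randomness are covered by conditioning on it.

SLRA with the *separated* scheme of [16] is a special case. It takes for $u_j,v_j$ exact or approximate leading singular vectors of $A_{j-1}$, where
$$A_0=A,\qquad d_j=x_j^TA_{j-1}y_j,\qquad A_j=A_{j-1}-d_jx_jy_j^T .$$
Here $\sum_jd_j^2=\|A\|_F^2-\|A_k\|_F^2$, so Theorem 1.1 gives $\|D\|\le\sqrt k\,\|A\|$. The *mixed* scheme of [16] sorts $u_j$ and $v_j$ together and keeps squared norm at least $2-2\epsilon^2$. We consider it only in Section 5.

In Sections 3 and 4 we perturb the tolerance, in the spirit of smoothed analysis [12]:
$$t_1,t_2,\dots\ \text{ are independent and uniform on }[\epsilon^2-w,\epsilon^2],\qquad k^{-10}\le w\le\epsilon^2\le\tfrac14 . \tag{2.2}$$
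Only one scalar per step is random, and the matrix is not perturbed. Every outcome satisfies the condition on the discarded entries in [16, Theorem 3.7].

**Example.** Let $a_{ij}=1/(1+(i+j)/n)$ for $1\le i,j\le n$. A Taylor expansion in $j/n$ about $1/2$ gives $\|A-\mathrm{best}_k(A)\|_F\le3^{-k}\|A\|_F$. The entries lie in $[1/3,1]$, so all rows and columns have norm at most $3\|A\|/\sqrt n$. Hence (1.1) applies when $k$ is large and $n\ge9k^{32\log k}$. With high probability, the error of SLRA under (2.2) then exceeds that of the SVD by a factor $3^{k-O(\log^2k)}$. The bound also applies to the matrix of all ones, whose SVD error is zero.

## 3. Error analysis

The proof has two parts. First, a family of rank-one terms with sufficiently independent factors can be cancelled only by another family of comparable size. The second family must then be cancelled too, so the number of terms doubles from one scale to the next. Second, sparsification at a random tolerance forces the required independence.

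We measure independence by $\operatorname{vol}(Z)=\det(Z^TZ)^{1/2}$. Comparing two estimates of a determinant is Wilkinson's device for complete pivoting [15]. It has been used to bound the errors of greedy methods from above [3, 4], and here it gives a bound from below. We also use Rotfel'd's inequality [2, Theorem IV.2.14]: if $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then
$$\sum_if(\sigma_i(B+B'))\le\sum_if(\sigma_i(B))+\sum_if(\sigma_i(B')). \tag{3.1}$$

For coefficients $d_j$ and a finite index set $J$, define
$$N_J(\mu)=\sum_{j\in J}\ln\big(1+|d_j|/\mu\big),\qquad\mu>0 .$$
This is a weighted count of the coefficients above the level $\mu$. We write $X_T$ for the matrix with columns $x_j$, $j\in T$.

**Lemma 3.1.** *Let $E=\sum_{j\in J}d_jx_jy_j^T$ with $\|x_j\|,\|y_j\|\le1$. Let $J'\subseteq J$ and $0<\theta\le1$, and suppose that*
$$\operatorname{vol}(X_T)\operatorname{vol}(Y_T)\ge\theta^{|T|}\quad\text{for all nonempty }T\subseteq J'.$$
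*Let $K\ge1$ and $\rho=\sqrt{\theta/2}/(K+1)$. If $\|E\|\le\rho\mu$, then*
$$N_{J'}(\mu)\le\Big(\frac12+\frac2K\Big)N_J(\rho\mu).$$

*Proof.* Put $\lambda=\rho\mu$ and $T=\{j\in J':|d_j|\ge\mu/K\}$. We first show that $N_T(\mu)\le\frac12N_J(\lambda)$, and may assume that $T$ is nonempty.

Let $U$ and $V$ be orthonormal bases of the ranges of $X_T$ and $Y_T$. The square matrix
$$G=U^T\Big(\sum_{j\in T}d_jx_jy_j^T\Big)V=U^TEV-\sum_{j\in J\setminus T}d_j(U^Tx_j)(V^Ty_j)^T$$
satisfies $|\det G|\ge\prod_{j\in T}\theta|d_j|$. Apply (3.1) with $f(s)=\ln(1+s/\lambda)$. Since $\|E\|\le\lambda$,
$$\sum_{j\in T}\ln\frac{\theta|d_j|}\lambda\le\sum_if(\sigma_i(G))\le|T|\ln2+N_{J\setminus T}(\lambda).$$
Combining this with $N_T(\lambda)\ge\sum_{j\in T}\ln(|d_j|/\lambda)$ gives
$$N_J(\lambda)\ge\sum_{j\in T}\ln\frac{\theta d_j^2}{2\lambda^2}=2\sum_{j\in T}\ln\frac{(K+1)|d_j|}\mu\ge2N_T(\mu).$$

For $j\in J'\setminus T$, put $z=|d_j|/\mu<1/K$. Then
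$$\ln(1+z/\rho)\ge\ln(1+Kz)\ge Kz/2\ge(K/2)\ln(1+z).$$
Hence $N_{J'\setminus T}(\mu)\le(2/K)N_J(\lambda)$. Adding the two estimates proves the lemma. □

**Remark.** Suppose $X$ and $Y$ have $k\ge2$ unit columns, and that the diagonal entries of their triangular QR factors have modulus at least $\sqrt\theta$. Applying the lemma $O_\theta(\log k)$ times, with $J'=J$ and $K=8$, gives $\|XDY^T\|\ge k^{-O_\theta(1)}\|D\|$ for all diagonal $D$. Yet $X$ and $Y$ may both be exponentially ill conditioned. Related lower bounds for Khatri–Rao products use least singular values of submatrices [11] or Gaussian perturbations of all entries [1]. Neither is available here.

We turn to the independence created by sparsification. Very sparse vectors need not be affected by the tolerance, and we shall remove them by deleting their supports. The independence of the other vectors must survive that deletion. Let $P_S$ set the coordinates in $S$ to zero, and for a subspace $\mathcal V$ define
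$$\delta_s(x,\mathcal V)=\min_{|S|\le s}\operatorname{dist}(P_Sx,P_S\mathcal V)^2 .$$
The next lemma adapts the classical width estimate for a curve with orthogonal increments.

**Lemma 3.2.** *Let $r,s,\nu$ be positive integers, $u$ a unit vector, $\dim\mathcal V\le r$, and $a\ge rs/\nu$. The set of $t\in[0,1)$ for which*
$$\operatorname{nnz}(u[t])\ge\nu\quad\text{and}\quad\delta_s(\hat u[t],\mathcal V)\le a$$
*has Lebesgue measure at most $26ra$.*

*Proof.* Suppose the measure is larger. Averaging over translates of $13a\mathbb Z$ shows that the set contains points $t_0<\dots<t_{2r}$ with gaps at least $13a$. Let $S$ be the union of their minimizing coordinate sets. Then $|S|\le3rs$, and $\operatorname{dist}(P_Su[t_i],P_S\mathcal V)\le\sqrt a$ for all $i$.

The vectors $g_i=P_S(u[t_{i-1}]-u[t_i])$, $1\le i\le2r$, have disjoint supports and lie within distance $2\sqrt a$ of $P_S\mathcal V$. By (2.1) and the bound on discarded entries,
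$$\|g_i\|^2\ge13a-\frac{1+3rs}\nu\ge9a .$$
So the squared distances of the $2r$ orthonormal vectors $g_i/\|g_i\|$ from $P_S\mathcal V$ sum to at most $8r/9$. For a subspace of dimension at most $r$ this sum is at least $r$, a contradiction. □

From now on, put
$$L=\log k,\qquad Q=k^{16},\qquad\theta=\frac w{52kL^4}.$$

**Lemma 3.3.** *Assume (2.2), with $k$ larger than an absolute constant. Let $\ell\le2L$ and $h\le k$ be positive integers. Let $a_1,\dots,a_h$ be fixed orthonormal vectors whose squared entries are at most $1/(2k^2Q^\ell)$. For any sparsifying method, the following holds with probability at least $1-1/(2L)$.*

*For every integer $0\le q<\ell$, every $S$ with $|S|\le kQ^q$, and every matrix $Z$ formed from $r$ members of the list consisting of the $a_i$ and those $x_j$ with $\operatorname{nnz}(x_j)\ge Q^{q+1}$,*
$$\operatorname{vol}(P_SZ)^2\ge\theta^r.$$

*Proof.* Fix $q$, and put $s=kQ^q$, $\nu=Q^{q+1}$ and $\eta=w/k^3$. Then $\eta\ge2ks/\nu$, so Lemma 3.2 applies whenever $a\ge\eta$ and $r\le2k$. Call $j$ *eligible* if $\operatorname{nnz}(x_j)\ge\nu$.

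*Very small distances.* Let $\mathcal W_j$ be the span of all the $a_i$ and of $x_1,\dots,x_{j-1}$. Given $t_1,\dots,t_{j-1}$, both $u_j$ and $\mathcal W_j$ are fixed. By Lemma 3.2 and a union bound over $j$,
$$\delta_s(x_j,\mathcal W_j)>\eta\quad\text{for all eligible }j, \tag{3.2}$$
except with probability at most $k\cdot52k\eta/w=52/k$.

*Products of distances.* Fix $I\subseteq\{1,\dots,h\}$ and $T\subseteq\{1,\dots,k\}$ with $|I|+|T|=r\ge1$. For $j\in T$, let $\mathcal V_j$ be spanned by the $a_i$ with $i\in I$ and the $x_l$ with $l\in T$, $l<j$. Define
$$\xi_j=\begin{cases}\max\{\eta,\delta_s(x_j,\mathcal V_j)\}&\text{if }j\text{ is eligible},\\1&\text{otherwise},\end{cases}\qquad\zeta_j=\frac{26r\xi_j}w .$$
Given the earlier tolerances, $\Pr(\xi_j\le a)\le26ra/w$ for every $a>0$. This is trivial for $a<\eta$ and for $a\ge1$, and otherwise it is Lemma 3.2. Thus $\Pr(\zeta_j\le z)\le z$ for all $z>0$. With $\beta=1-1/L$,
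$$\mathbb E\big(\zeta_j^{-\beta}\mid t_1,\dots,t_{j-1}\big)\le\int_0^1z^{-\beta}\,dz=L .$$

Take $z=r/(kL^4)$. For large $k$ we have $z\ge k^{-2}$, so $z^\beta\le4z$. Successive conditioning and Markov's inequality give
$$\Pr\Big(\prod_{j\in T}\zeta_j\le z^r\Big)\le(4zL)^r .$$
There are at most $(2ek/r)^r$ pairs $(I,T)$ of total size $r$. Hence, except with probability at most $\sum_{r\ge1}(8e/L^3)^r\le44/L^3$, all pairs satisfy
$$\prod_{j\in T}\xi_j\ge\Big(\frac{zw}{26r}\Big)^r=(2\theta)^r. \tag{3.3}$$

*Volumes.* Assume (3.2) and (3.3). Let $|S|\le s$, and let $Z$ correspond to a pair $(I,T)$ with every $j\in T$ eligible. Since $\mathcal V_j\subseteq\mathcal W_j$, (3.2) gives $\xi_j=\delta_s(x_j,\mathcal V_j)$.

The Gram matrix of the vectors $P_Sa_i$, $i\in I$, is the identity minus a positive semidefinite matrix of trace at most $1/2$. Its determinant is therefore at least $2^{-r}$. Gram–Schmidt orthogonalization, with these vectors first, gives
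$$\operatorname{vol}(P_SZ)^2\ge2^{-r}\prod_{j\in T}\operatorname{dist}(P_Sx_j,P_S\mathcal V_j)^2\ge\theta^r .$$
Summed over $q$, the failure probability is at most $2L(52/k+44/L^3)$, which is below $1/(2L)$ for large $k$. □

We can now prove the main result.

**Theorem 3.4.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, assume (2.2), and let every row and column of $A\ne0$ have norm at most $k^{-16\log k}\|A\|$. For any sparsifying method, with probability at least $1-1/\log k$,*
$$\|A-XDY^T\|\ \ge\ \Big(\frac wk\Big)^{\frac12\log k}k^{-C\log\log k}\,\|A\|$$
*holds simultaneously for all diagonal $D$ with $\|D\|\le k\|A\|$.*

*Proof.* Normalize $\|A\|=1$, and put
$$\ell=\lceil L+2\log L\rceil+10,\qquad\rho=\frac{\sqrt{\theta/2}}{\ell+1},\qquad\tau=\frac{\rho^\ell}2 .$$
For large $k$ we have $\ell\le1.1L$ and $\rho\ge k^{-6}$. Moreover $\rho=\Theta(L^{-3}\sqrt{w/k})$, $\ell=L+O(\log L)$ and $w/k\ge k^{-11}$, so $\tau\ge(w/k)^{L/2}k^{-C\log L}$. It suffices to show that the error exceeds $\tau$. By Theorem 1.1 we may assume $\sigma_{k+1}(A)\le\tau$.

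*Reduction to at most $2k$ terms.* Let $A'=\sum_{i\le h}\sigma_ia_ib_i^T$ be the part of the SVD with $\sigma_i>\tau$, so that $1\le h\le k$. Since $a_i=Ab_i/\sigma_i$, the squared entries of $a_i$ are at most
$$k^{-32L}\tau^{-2}\le4k^{-18.8L}\le\frac1{2k^2Q^\ell}.$$
The same holds for $b_i$. With probability at least $1-1/L$, the conclusion of Lemma 3.3 therefore holds both for the vectors $a_i,x_j$ and for the vectors $b_i,y_j$. Assume that it does.

Suppose that $\|A-XDY^T\|\le\tau$ for some diagonal $D$ with $\|D\|\le k$. Then $E=A'-XDY^T$ has norm at most $2\tau=\rho^\ell$. It is a sum of $h+k$ rank-one terms with unit factors and coefficients $\sigma_i$ and $-d_j$. Let $J_q$ index all terms of $A'$ together with those terms $-d_jx_jy_j^T$ for which
$$\min\{\operatorname{nnz}(x_j),\operatorname{nnz}(y_j)\}\ge Q^q.$$
Thus $J_0\supseteq\dots\supseteq J_\ell$, and $J_0$ contains all the terms.

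*One doubling step.* Fix $0\le q<\ell$. Let $S$ be the union of the supports of the $x_j$ with fewer than $Q^q$ nonzeros. Define $S'$ in the same way from the $y_j$. Both sets have at most $kQ^q$ elements.

In $P_SEP_{S'}$ every term outside $J_q$ vanishes, and $\|P_SEP_{S'}\|\le\rho^\ell\le\rho^{\ell-q}$. By Lemma 3.3, the projected factors of the terms in $J_{q+1}$ satisfy the volume hypothesis of Lemma 3.1. That lemma, with $K=\ell$, gives
$$N_{J_{q+1}}(\rho^{\ell-q-1})\le\frac12\Big(1+\frac4\ell\Big)N_{J_q}(\rho^{\ell-q}). \tag{3.4}$$

*Counting the terms.* The term with coefficient $\sigma_1=1$ belongs to $J_\ell$, so $N_{J_\ell}(1)\ge\ln2$. On the other hand, for large $k$,
$$N_{J_0}(\rho^\ell)\le2k\ln\big(1+k^{1+6.6L}\big)\le10kL^2 .$$
Chain the $\ell$ inequalities (3.4) and use $2^\ell\ge1024kL^2$. This gives
$$\ln2\le2^{-\ell}e^4\cdot10kL^2\le\frac{10e^4}{1024}<0.54,$$
which is false. □

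**Remark.** Since $\|\cdot\|_F\ge\|\cdot\|$, the same lower bound holds for the reconstruction error used in [16]. It applies to SLRA with the separated scheme under (2.2), whether the singular vectors are exact or come from power or Lanczos steps.

## 4. Computational variations

We first construct a method that attains the lower bound, and then discuss three of its hypotheses.

**An optimal method.** The method attaches to each vector a block of tiny entries that absorbs the sparsification. It gives weight zero to steps in which too much of this block survives. Its only purpose is to establish sharpness.

Write $\|B\|_{S_p}=(\sum_i\sigma_i(B)^p)^{1/p}$. Horn's inequality $\sum_i\sigma_i(BB')^p\le\sum_i\sigma_i(B)^p\sigma_i(B')^p$ holds for all $p>0$ [5, Theorem 3.3.14]. Together with Hölder's inequality it gives
$$\|BB'\|_{S_p}\le\|B\|_{S_{p_1}}\|B'\|_{S_{p_2}},\qquad\frac1p=\frac1{p_1}+\frac1{p_2},\quad 0<p_1,p_2\le\infty. \tag{4.1}$$

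**Theorem 4.1.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ and assume (2.2). Let $A$ be a square matrix obtained by bordering any given rank-one matrix with sufficiently many zero rows and columns. Then there is a sparsifying method with $\|D\|\le2\|A\|$ such that, with probability at least $1-1/\log k$,*
$$\|A-XDY^T\|_F\ \le\ \Big(\frac wk\Big)^{\frac12\log k}k^{C\log\log k}\,\|A\| .$$

*Proof.* Put $k'=\lfloor k/L^4\rfloor$ and $\Phi(B)=\sum_i\sqrt{\sigma_i(B)}$. By (3.1), $\Phi$ is subadditive. The method runs $\ell=\lfloor\log k'\rfloor$ rounds. Each round will at most double the rank of the residual $R$, so this rank never exceeds $k'$.

*Grouping.* At the start of a round, take an SVD of $R$. Leave untouched the terms with $\sigma_i\le k^{-8}\|R\|$. They contribute at most $k^{-3}\Phi(R)\le(w/k')^{1/4}\Phi(R)$ to $\Phi$. Divide the other terms into at most $9L$ groups of the form
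$$B=\sum_{i=1}^r\sigma_ia_ib_i^T=U\Sigma V^T,\qquad\sigma/2\le\sigma_i\le\sigma .$$

Let $z$ be a unit vector with $N$ equal nonzero entries, placed on coordinates not used so far. Take $N$ so large that $\epsilon^2/N\le w/k$, and that $\epsilon/\sqrt N$ is smaller than the modulus of every nonzero entry of the vectors $\sqrt{1-\epsilon^2}\,a_i$ and $\sqrt{1-\epsilon^2}\,b_i$. Break ties by index.

*Processing a group.* For each $i$, submit
$$u=\sqrt{1-\epsilon^2}\,a_i+\epsilon z,\qquad v=\sqrt{1-\epsilon^2}\,b_i+\epsilon z$$
repeatedly, until the tolerance satisfies $t\ge\epsilon^2-wr/k'$. Give weight zero to the unsuccessful steps. Each trial succeeds with probability $r/k'$, so the whole group takes $k'$ steps in expectation.

At the successful step, the sparsified vectors are proportional to $a_i+z_i$ and $b_i+z_i$. Here $z_i$ is an initial section of $\epsilon z/\sqrt{1-\epsilon^2}$, and
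$$\|z_i\|^2\le\min\{1/3,\ 3wr/k'\}.$$
Choose the weight so that the term equals $\sigma_i(a_i+z_i)(b_i+z_i)^T$. This weight is at most $4\sigma_i/3$. With $Z=[z_1,\dots,z_r]$, the group $B$ is replaced in the residual by
$$B'=-Z\Sigma(V+Z)^T-U\Sigma Z^T,$$
which has rank at most $2r$.

*The gain in one round.* Order the terms so that the supports of the $z_i$ increase. Then $Z=\Delta G_r$, where $\Delta=[z_1,z_2-z_1,\dots,z_r-z_{r-1}]$ and $G_r$ is the upper triangular matrix of ones. The columns of $\Delta$ have disjoint supports, so $\|\Delta\|_F^2\le3wr/k'$.

A partition into blocks gives $\|G_{2s}\|_{S_1}\le2\|G_s\|_{S_1}+s$, and hence $\|G_{2^p}\|_{S_1}\le2^p(1+p/2)$. Passing to the next power of two gives $\|G_r\|_{S_1}\le2rL$. For $W=U$ and for $W=V+Z$ we have $\|W\|_F^2\le2r$. By (4.1),
$$\|Z\Sigma W^T\|_{S_{1/2}}\le\|\Delta\|_F\,\|G_r\|_{S_1}\,\|\Sigma\|\,\|W\|_F\le5Lr^2\sigma\sqrt{w/k'} .$$
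Since $\Phi(B)\ge r\sqrt{\sigma/2}$, it follows that $\Phi(B')\le2\sqrt{10L}\,(w/k')^{1/4}\Phi(B)$. Summing over the groups and the untouched terms, the new residual satisfies
$$\Phi(R_{\rm new})\le8\sqrt L\,(w/k')^{1/4}\,\Phi(R).$$

*Conclusion.* For large $k$ this factor is less than one. Thus $\|R\|\le\Phi(R)^2\le\|A\|$ at the start of every round, which gives the bound on $D$. After $\ell=L-O(\log L)$ rounds,
$$\|R\|_F\le\Phi(R)^2\le\big(64L\sqrt{w/k'}\big)^\ell\|A\|\le(w/k)^{L/2}k^{C\log L}\|A\| .$$

The expected number of steps is at most $9L\ell k'\le9k/L^2$. By Markov's inequality, more than $k$ steps are needed with probability at most $9/L^2\le1/L$. In that case return $D=0$. Otherwise give the remaining steps weight zero. Finally, each round can produce only finitely many different residuals, so a finite border suffices for all outcomes. □

A sufficiently large block of ones, bordered by zeros, satisfies the hypotheses of both theorems. Hence the exponent $\frac12\log k$ in Theorem 3.4 cannot be improved, for any $w$ allowed by (2.2).

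**A dense middle factor.** The lower bound depends on $D$ being diagonal. Let $A=ab^T$ with unit vectors $a,b$. Take $u_1=a$, and let $u_{j+1}$ be the normalized part of $u_j$ that was discarded, as long as that part is nonzero. Treat $b$ in the same way. Then $a$ and $b$ lie within $\epsilon^k$ of the ranges of $X$ and $Y$, so
$$\min_M\|A-XMY^T\|_F\le2\epsilon^k .$$
On the rank-one matrices covered by Theorem 3.4, a dense middle factor as in [13] thus yields $\Omega(k)$ correct digits. A diagonal one of norm at most $k\|A\|$ yields $O(\log^2k)$.

**Tolerances known in advance.** If $t_1=\epsilon^2$ exactly, the first step in the proof of Theorem 4.1 reproduces $A$. A lower bound for all sparsifying methods therefore needs some uncertainty in the tolerance.

**Localized matrices.** SLRA reproduces a matrix with one nonzero entry in a single step. Some condition on the rows and columns is therefore needed as well.

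## 5. Examples with a constant tolerance

We now consider SLRA itself, with exact singular vectors and no randomness. When the largest singular value is multiple, the algorithm may use any leading pair, and a *run* is one sequence of such choices. The difficulty in building a slow run is that sorting dictates which entries are discarded. We use a subspace with two orthonormal bases that behave very differently under sorting.

**Theorem 5.1.** *Let $0<\epsilon\le1/2$ and $\alpha=\log\big(1/(\epsilon\sqrt{1-\epsilon^2})\big)$. For every integer $j\ge0$ there are an orthogonal projector $A$, of some rank $r$ depending on $j$ and $\epsilon$, and a run of SLRA with exact singular vectors and constant tolerance $\epsilon$, such that*
$$\|A_{jr}\|_F\ge(j+1)^{1/2-\alpha}\|A\|_F .$$
*The run is valid for both the separated and the mixed scheme.*

*Proof.* Put $c=\sqrt{1-\epsilon^2}$. Call a step on a symmetric residual *clean* if it has the following form. The vector $u$ is a unit eigenvector for an eigenvalue $\lambda$ of largest modulus, and $v=\operatorname{sign}(\lambda)u$. Moreover $u=u_++u_-$ with disjoint supports, $\|u_-\|=\epsilon$, and every nonzero entry of $u_+$ exceeds every entry of $u_-$ in modulus. In a clean step both schemes give $x=u_+/c$ and $y=\pm x$, so the residual stays symmetric.

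By induction on $j$ we construct a projector of rank $r$ and a run of $jr$ clean steps with two properties.

1. The spectral norm of the residual never increases.
2. The final residual $R$ has $(j+1)r$ nonzero eigenvalues $\lambda_i$, each of multiplicity divisible by $r$, and $\sum_i|\lambda_i|^{1/\alpha}\ge r$.

Since $\alpha\ge1$, property 2 and the power mean inequality give $\|R\|_F^2\ge(j+1)^{1-2\alpha}r$, which is the assertion. For $j=0$ take $A=[1]$.

*The two bases.* Suppose $A$ and its run have been constructed for $j$. Let $H$ be a symmetric orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Such matrices exist when $h$ is a power of two. Let $\mathbf e_n\in\mathbb R^n$ be the unit vector with equal positive entries, and put
$$F=\begin{bmatrix}c\,\mathbf e_{n_1}\otimes H\\ \epsilon\,\mathbf e_{n_2}\otimes I_h\end{bmatrix},\qquad FH=\begin{bmatrix}c\,\mathbf e_{n_1}\otimes I_h\\ \epsilon\,\mathbf e_{n_2}\otimes H\end{bmatrix}.$$
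Both matrices have orthonormal columns. Take $h$ large. Then choose $n_1,n_2$ so that the ratio of $c/\sqrt{n_1h}$ to $\epsilon/\sqrt{n_2}$ is sufficiently close to 1.

All nonzero entries of $F$ now have nearly the same modulus. In $FH$, the nonzero entries of the upper block are about $h$ times as large as those of the lower block. The new input is $\tilde A=A\otimes FF^T$, a projector of rank $rh$.

*Repeating the old run.* Let $f_1,\dots,f_h$ be the columns of $F$. Replace the $i$th old step, which used $u$, by $h$ steps using $u\otimes f_1,\dots,u\otimes f_h$. The nonzero entries of $f_b$ have nearly equal moduli, and the old run has finitely many strict inequalities between kept and discarded entries. So the splitting $u_+\otimes f_b+u_-\otimes f_b$ has the required form.

Before the $b$th of these steps the residual is
$$\sum_{b'<b}A_i\otimes f_{b'}f_{b'}^T+\sum_{b'\ge b}A_{i-1}\otimes f_{b'}f_{b'}^T .$$
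By property 1, $u\otimes f_b$ is a dominant eigenvector of this matrix. The step is therefore clean, and it changes the $b$th summand from $A_{i-1}\otimes f_bf_b^T$ to $A_i\otimes f_bf_b^T$. After $jrh$ steps the residual is $R\otimes FF^T$, and its norm has never increased.

*The new steps.* Let $\lambda$ be an eigenvalue of $R$ of largest modulus, with orthonormal eigenvectors $p_1,\dots,p_r$. Write the $b$th column of $FH$ as $g_b=cg_b'+\epsilon g_b''$, where $g_b'$ and $g_b''$ are unit vectors supported on the upper and lower blocks. These $2h$ vectors are orthonormal, and $FF^T=\sum_bg_bg_b^T$.

Use the $rh$ vectors $p_i\otimes g_b$ in any order. For large $h$, sorting keeps exactly $c\,p_i\otimes g_b'$. The planes spanned by $p_i\otimes g_b'$ and $p_i\otimes g_b''$ are mutually orthogonal and invariant under the residual. Each step acts in its own plane, where it replaces
$$\lambda\begin{bmatrix}c^2&c\epsilon\\c\epsilon&\epsilon^2\end{bmatrix}\quad\text{by}\quad\lambda M,\qquad M=\begin{bmatrix}0&c\epsilon\\c\epsilon&\epsilon^2\end{bmatrix}.$$
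Since $\|M\|^2\le\|M\|_F^2=1-c^4<1$, all these steps are clean and property 1 persists.

Each step replaces one eigenvalue $\lambda$ by $\lambda\mu_1$ and $\lambda\mu_2$, where $\mu_1,\mu_2$ are the eigenvalues of $M$. We have $|\mu_1\mu_2|=c^2\epsilon^2=4^{-\alpha}$, and so
$$|\mu_1|^{1/\alpha}+|\mu_2|^{1/\alpha}\ge2|\mu_1\mu_2|^{1/(2\alpha)}=1 .$$
Property 2 follows, with $j+1$ and $rh$ in place of $j$ and $r$. □

**Example.** Take $\epsilon=0.5$, one of the tolerances tested in [16], and $j=99$. The SVD is exact with $r$ terms, while this run of SLRA has relative error above $3.8\%$ after $99r$ steps.

A short application of (3.1) shows that the exponent in these examples is nearly the worst possible.

**Proposition 5.2.** *Let $0<\epsilon\le1/2$ and $\alpha_0=\log(1/\epsilon)$, so that $0\le\alpha-\alpha_0\le\epsilon^2$. If $A$ has rank $r\ge1$, every run of SLRA with exact singular vectors and tolerances at most $\epsilon$, under either scheme, satisfies*
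$$\|A_k\|_F\le\Big(1+\frac k{4r(2\alpha_0-1)}\Big)^{1/2-\alpha_0}\|A\|_F .$$

*Proof.* Consider one step with leading triplet $\{u,\sigma,v\}$. Let $\varphi$ be the angle between $u$ and $x$, and $\psi$ the angle between $v$ and $y$. Then $\sin^2\varphi+\sin^2\psi\le2\epsilon^2$, so both angles lie in $[0,\pi/4]$. Concavity of the cosine gives $\cos(\varphi+\psi)\ge1-2\epsilon^2\ge1/2$. Expanding $d=x^TA_{i-1}y$ shows that $\gamma=d/\sigma$ lies in $[\cos(\varphi+\psi),1]$.

The matrix $B=uv^T-\gamma xy^T$ has rank at most two, with $\sigma_1(B)\sigma_2(B)=\gamma\sin\varphi\sin\psi$. Therefore
$$\|B\|_{S_1}^2=1+\gamma^2-2\gamma\cos(\varphi+\psi)\le4\epsilon^2 .$$
For $p=1/\alpha_0\le1$ this gives $\|B\|_{S_p}^p\le2\epsilon^p=1$. Since $A_i=(A_{i-1}-\sigma uv^T)+\sigma B$, inequality (3.1) shows that $\|A_i\|_{S_p}$ is nonincreasing.

Normalize $\|A\|_F=1$, so that $\|A\|_{S_p}^p\le r^{1-p/2}$. Put $e_i=\|A_i\|_F^2$ and $\beta=p/(2-p)=1/(2\alpha_0-1)$. We may assume that all $e_i$ are positive. From $e_i\le\|A_i\|^{2-p}r^{1-p/2}$ we obtain
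$$e_{i+1}\le e_i-\tfrac14\|A_i\|^2\le e_i\Big(1-\frac{e_i^\beta}{4r}\Big).$$
Hence $e_{i+1}^{-\beta}\ge e_i^{-\beta}+\beta/(4r)$, and summation proves the claim. □

## 6. Concluding remarks

Suppose that both factors are sparsified separately, at tolerances drawn from a fixed interval, and that the middle factor is diagonal with norm at most $k\|A\|$. On sufficiently delocalized matrices, $k$ terms then give at most $(\frac12+o(1))\log^2k$ correct bits with high probability, and the constant is optimal for this class of methods. Within this model, neither better singular vectors nor a refitted diagonal can make self-correction geometric.

Three questions remain open.

1. The method of Theorem 4.1 is not SLRA. How close does SLRA itself come to the limit, for example on the matrix of all ones?
2. The examples of Section 5 have large rank and multiple singular values. Does SLRA obey a similar lower bound on large delocalized rank-one matrices for almost every constant tolerance?
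3. Theorem 3.4 covers neither the mixed scheme nor the rule of [16] that shrinks the tolerance with the residual. What are their sharp rates on individual matrices?
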